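\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}
\title{A First Order Algorithm that Doubles the Convergence Exponent of Gradient Descent on Convex Problems with Lipschitz Gradient and Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that gradient descent, from one starting point on one unconstrained problem, reduces the gradient norm at the rate $\mathcal{O}(t^{-b})$. We give a first order algorithm that reaches gradient norm $\mathcal{O}(N^{-2b})$ in $N$ gradient evaluations, up to logarithmic factors, for every $b>0$, provided the objective function is convex with Lipschitz continuous gradient and Hessian. No growth condition is assumed, the algorithm does not know $b$, and the constants are dimension free. For $b>2$, convexity can be replaced by positive semidefiniteness of the Hessian at the limit of gradient descent.

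The Lipschitz condition on the Hessian cannot be relaxed to a H\"older condition of any order $\nu\in(0,1)$, even for randomized algorithms. For such $\nu$, a deterministic algorithm can guarantee the exponent $2b$ on convex problems, uniformly in the dimension, if and only if $b\le2$ or $1+1/\nu\le b\le1/(1-\nu)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Accelerated methods such as FISTA \cite{Beck} are usually judged by their worst case over a class of problems. Some recent works study instead one fixed problem as the tolerance $\epsilon$ on the gradient tends to zero. In \cite{Sim}, a modified FISTA is shown to need $o(\epsilon^{-2})$ iterations when its iterates converge, and $o(\epsilon^{-2/3})$ iterations when the problem is convex. The bound $o(\epsilon^{-2})$ for gradient descent is proved in \cite{Gratton}, and lower bounds on a single function are developed in \cite{Hinder}. For convex problems, the optimal worst case order is $\mathcal{O}(\epsilon^{-1/2})$ \cite{Kim,Lan}.

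The exponents in all these results are still those of the hardest problems. On a given problem, gradient descent may reduce the gradient norm at the rate $\mathcal{O}(t^{-b})$ with $b$ large. Once $b>2$, the accelerated bounds promise less than gradient descent already delivers. We therefore ask whether acceleration holds problem by problem: does the rate $t^{-b}$ of gradient descent always yield a first order algorithm with rate $N^{-2b}$?

The answer is known to be yes for convex quadratic functions, by polynomial approximation \cite{Hanke,Sachdeva}. It is also yes when the rate of gradient descent comes from a H\"olderian growth condition \cite{Roulet}; see \cite{Kuruzov} for recent adaptive results under growth conditions. Such conditions constrain the function on a whole neighborhood of the solution set. We assume only the rate along one trajectory, and an accelerated method leaves that trajectory immediately.

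We consider unconstrained problems with Lipschitz continuous gradient and prove the following.
\begin{itemize}
\item If the function is convex with Lipschitz continuous Hessian, one algorithm attains the rate $N^{-2b}$, up to logarithmic factors, for all $b>0$ (Theorem \ref{thm:convex}). The exponent $2b$ is optimal among dimension free deterministic guarantees.
\item With Lipschitz continuous Hessian and $b>2$, the same algorithm attains this rate without convexity, if the Hessian is positive semidefinite at the limit of gradient descent (Theorem \ref{thm:nonconvex}).
\item For convex functions with $\nu$-H\"older continuous Hessian, $0<\nu<1$, the best dimension free deterministic exponent equals $2b$ exactly when
\[
b\le2\qquad\text{or}\qquad 1+\frac1\nu\le b\le\frac1{1-\nu},
\]
and it equals $\min\{2b,(1+\nu)b+1\}$ whenever $b\ge1+1/\nu$ (Theorem \ref{thm:diagram}). Randomized algorithms also fail to double large exponents (Theorem \ref{thm:random}).
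\end{itemize}
Thus the set of exponents that can be doubled need not be an interval. For $\nu=3/4$ it is $(0,2]\cup[7/3,4]$. In the lower bounds, the function and its dimension depend on $N$.

Our algorithm follows $K^2$ iterations of gradient descent at a cost close to $K$. Acceleration is interpreted as integration with long steps in \cite{Scieur,Eftekhari}. We use two long steps. The first is the proximal step, whose analysis is a discrete version of the implicit Euler estimates in \cite{Rulla,Nochetto}. The second applies to a nonlinear map the formula that writes a power of a matrix as a random walk average of Chebyshev polynomials \cite{Carne,Sachdeva}. Like an exponential Rosenbrock step \cite{Hochbruck}, it is essentially exact on linear problems.

The lower bounds combine the resisting oracle \cite{Nemirovski}, the tridiagonal quadratic of \cite{Nesterov}, and bumps placed away from the queries, as in numerical integration \cite{Bakhvalov}. For $2<b<1+1/\nu$ we also show that many linear systems with a common matrix cannot be solved for the price of one. A related bound for eigenvectors, also based on determinants, appears in \cite{Simchowitz}.

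Section \ref{sec:problem} states the problem and the algorithm, and Section \ref{sec:technical} analyzes the two long steps. Upper bounds are proved in Section \ref{sec:rates} and lower bounds in Section \ref{sec:lower}. Section \ref{sec:conclusion} concludes.

\subsection{Notations and facts}

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\tilde{\mathcal{O}}$ hides logarithmic factors. No constant depends on the dimension. The Chebyshev polynomials of the first and second kind satisfy $|\mathsf T_i|\le1$ and $|\mathsf U_{i-1}|\le i$ on $[-1,1]$.

For differentiable convex $f$, let $\prox_{\tau f}(x)$ minimize $f+\|\cdot-x\|^2/(2\tau)$. This map is nonexpansive. The map
\begin{equation}\label{eq:yosida}
x\mapsto\nabla f(\prox_{\tau f}(x))=(x-\prox_{\tau f}(x))/\tau
\end{equation}
is $1/\tau$-Lipschitz, and its norm at $x$ is at most $\|\nabla f(x)\|$.

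On a smooth strongly convex function with condition number $Q$ and minimizer $\hat y$, the constant momentum method of \cite[Section 2.2]{Nesterov} satisfies
\begin{equation}\label{eq:nesterov}
\|y_k-\hat y\|^2\le(Q+1)e^{-k/\sqrt Q}\|y_0-\hat y\|^2 .
\end{equation}

\section{An Optimization Problem and a Tracking Algorithm}\label{sec:problem}

We consider $\min_{x\in\Re^d}f(x)$, and call $x$ an $\epsilon$-approximate solution if $\|\nabla f(x)\|\le\epsilon$. After dividing $f$ by a known Lipschitz constant of its gradient, we assume throughout that
\[
\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|,\quad\forall\,x,y.
\]
Where stated, we also assume that, for some $0<\nu\le1$,
\begin{equation}\label{eq:H}
\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu,\quad\forall\,x,y.
\end{equation}

Let $G(x)=x-\nabla f(x)$. Gradient descent from $p_0$ is the sequence $p_{t+1}=G(p_t)$, and we write $r_t=\|\nabla f(p_t)\|$. Our hypothesis on this one sequence is
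\begin{equation}\label{eq:rate}
r_t\le R(t+1)^{-b},\quad\forall\,t\ge0,
\end{equation}
where $R,b>0$. When $f$ is convex, it is standard that $G$ is nonexpansive, that $r_t$ is nonincreasing, and that
\begin{equation}\label{eq:gd}
r_t\le2\|p_0-x^*\|/(t+1)
\end{equation}
for every minimizer $x^*$.

\vspace{8pt}
\noindent{\bf The wave step.} Given $x$ and an integer $n\ge1$, compute
\[
z_0=x,\qquad z_1=G(x),\qquad z_{i+1}=2G(z_i)-z_{i-1}\quad(1\le i<n),
\]
and set $z_{-i}=z_i$. Then
\begin{equation}\label{eq:wave}
z_{i+1}+z_{i-1}=2G(z_i),\qquad|i|<n.
\end{equation}
Let $S_k$ be the simple symmetric random walk started at $0$ and stopped on reaching $\pm n$. Define
\[
W_{k,n}(x)=\sum_{|i|\le n}\mathbb P(S_k=i)\,z_i,\qquad
V_n(x)=\sum_{|i|<n}\frac{n-|i|}{n^2}\,z_i .
\]
Both are convex combinations with deterministic weights, and both cost $n$ gradient evaluations.

\vspace{8pt}
\noindent{\bf The proximal step.} Let $P_{\tau,n}(x)$ be the result of $n$ iterations of the constant momentum method on $f+\|\cdot-x\|^2/(2\tau)$, started at $x$, with curvature bounds $1/\tau$ and $1+1/\tau$. This point is defined whether or not $f$ is convex.

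\noindent\rule[0.5ex]{\columnwidth}{1pt}

\centerline{\bf Algorithm WPT (wave and proximal tracking)}

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\noindent{\bf Initialization:} Take $\epsilon>0$ and $p_0$. Set $J=1$.

\vspace{5pt}
\noindent{\bf Step 1.} Set $K=2^J$ and compute $p_1,\dots,p_K$.

\vspace{5pt}
\noindent{\bf Step 2.} For each $l=0,\dots,J$, start from $x=p_K$. For $j=0,\dots,J-1$ in turn, repeat $2^{J-j}$ times the update
\[
x\leftarrow\begin{cases}W_{4^j,\,J2^j}(x)&\text{if }j<l,\\ P_{4^j,\,J^22^j}(x)&\text{if }j\ge l.\end{cases}
\]
Call the final point $x^l$.

\vspace{5pt}
\noindent{\bf Step 3.} Evaluate $\nabla f$ at $y^l=P_{K^2,\,J^2K}(x^l)$ for $l=0,\dots,J$, and at $\bar y=V_{JK}(x^J)$.

\vspace{5pt}
\noindent{\bf Step 4.} Replace $J$ by $J+1$ and go to Step 1.

\vspace{5pt}
\noindent{\bf Termination:} Return the first point at which an evaluated gradient has norm at most $\epsilon$.

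\noindent\rule[0.5ex]{\columnwidth}{1pt}

We call $J$ the round and $j$ the level. Each update on level $j$ stands for $4^j$ iterations of gradient descent. Level $j$ therefore covers the times $2^jK\le t\le2^{j+1}K$, and $x^l$ is to be compared with $p_{K^2}$.

\begin{remark}\label{rem:cost}
A level costs at most $J^2K$ gradient evaluations, so rounds $1,\dots,J$ cost $\mathcal{O}(J^42^J)$ in total. The algorithm uses no function values and no Hessians, and none of $R,b,H,\nu$ is an input. Because of Step 1, its cost never exceeds that of gradient descent by more than logarithmic factors.
\end{remark}

\section{Technical Preliminaries}\label{sec:technical}

The first proposition shows that the averages of the wave sequence nearly obey the gradient descent recursion.

\begin{proposition}\label{prop:wave}
Assume (\ref{eq:H}). Let $p\in\Re^d$, $\rho>0$ and $\mu\ge0$ satisfy $\nabla^2f(p)\succeq-\mu I$ and
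\[
\|x-p\|\le\rho,\qquad n^2\|\nabla f(p)\|\le\rho,\qquad n^2\big(\mu+H(3\rho)^\nu\big)\le\tfrac13 .
\]
Then $u_k=W_{k,n}(x)$ satisfies $u_0=x$ and, for $0\le k<\tau$,
\begin{equation}\label{eq:defect}
\|u_{k+1}-G(u_k)\|\le18H\rho^{1+\nu}+8\rho\,e^{-n^2/(2\tau)} .
\end{equation}
Moreover, $\|\nabla f(V_n(x))\|\le6\rho/n^2$.
\end{proposition}
\begin{proof}
For $\|z-p\|\le3\rho$, (\ref{eq:H}) gives
\begin{equation}\label{eq:taylor}
\|\nabla f(z)-\nabla f(p)-\nabla^2f(p)(z-p)\|\le H(3\rho)^{1+\nu}.
\end{equation}
Let $M$ be the identity minus the positive part of $\nabla^2f(p)$, so that $0\preceq M\preceq I$. On this ball, $G(z)-p=M(z-p)+\xi(z)$, where
\[
\|\xi(z)\|\le\|\nabla f(p)\|+3\rho\big(\mu+H(3\rho)^\nu\big)\le2\rho/n^2 .
\]
Solving the recursion (\ref{eq:wave}) gives, for $1\le i\le n$,
\[
z_i-p=\mathsf T_i(M)(x-p)+\mathsf U_{i-1}(M)\xi(z_0)+2\sum_{k=1}^{i-1}\mathsf U_{i-1-k}(M)\xi(z_k).
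\]
By induction, $\|z_i-p\|\le\rho+i^2\cdot2\rho/n^2\le3\rho$. Hence (\ref{eq:taylor}) shows that every convex combination satisfies
\begin{equation}\label{eq:jensen}
\Big\|\nabla f\Big(\sum_ic_iz_i\Big)-\sum_ic_i\nabla f(z_i)\Big\|\le2H(3\rho)^{1+\nu}.
\end{equation}

Conditioning on $S_k$ and using (\ref{eq:wave}), we obtain
\[
u_{k+1}=\mathbb E\,G(z_{S_k})+\mathbb P(|S_k|=n)\nabla f(z_n).
\]
Here $\|\nabla f(z_n)\|\le4\rho$, and the maximal form of Hoeffding's inequality gives $\mathbb P(|S_k|=n)\le2e^{-n^2/(2\tau)}$. With (\ref{eq:jensen}), this proves (\ref{eq:defect}).

Finally, $z_{i+1}-2z_i+z_{i-1}=-2\nabla f(z_i)$. Summation by parts gives $\sum_{|i|<n}(n-|i|)\nabla f(z_i)=z_0-z_n$, which has norm at most $4\rho$. The right side of (\ref{eq:jensen}) is at most $2\rho/n^2$, and the last claim follows.
\end{proof}

The proximal step needs convexity, but no second derivatives.

\begin{proposition}\label{prop:prox}
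Let $f$ be convex, $\tau\ge1$ an integer, and $\hat x=\prox_{\tau f}(x)$. Then, for all $t\ge0$,
\[
\|\hat x-p_{t+\tau}\|^2\le\|x-p_t\|^2+2\tau^2(r_t^2-r_{t+\tau}^2).
\]
\end{proposition}
\begin{proof}
Write $g_k=\nabla f(p_k)$ and $q=p_{t+\tau}$. Smoothness and convexity give
\[
f(p_k)-f(p_{k+1})\ge\langle g_{k+1},g_k\rangle+\tfrac12\|g_k-g_{k+1}\|^2=\tfrac12(r_k^2+r_{k+1}^2)\ge r_{k+1}^2 .
\]
For $t\le k<t+\tau$, we thus have $f(p_k)-f(q)\ge(t+\tau-k)r_{t+\tau}^2$, while $\langle g_k,p_k-q\rangle\le(t+\tau-k)r_t^2$. Therefore
\[
f(\hat x)\ge f(p_k)+\langle g_k,\hat x-p_k\rangle\ge f(q)+\langle g_k,\hat x-q\rangle-\tau(r_t^2-r_{t+\tau}^2).
\]
Averaging over $k$ replaces $g_k$ by $w=(p_t-q)/\tau$. Let $v=\nabla f(\hat x)$. Adding $f(q)\ge f(\hat x)+\langle v,q-\hat x\rangle$ yields
\[
\langle v-w,\hat x-q\rangle\ge-\tau(r_t^2-r_{t+\tau}^2).
\]
Now take squared norms in $x-p_t=(\hat x-q)+\tau(v-w)$.
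\end{proof}

\section{Convergence Rates of Algorithm WPT - Convex and Nonconvex}\label{sec:rates}

In this section (\ref{eq:rate}) is assumed, and constants depend only on $R,b$ and, when (\ref{eq:H}) is used, on $H,\nu$. For round $J$, define
\[
\rho_j=J^24^jR\,(2^jK)^{-b},\qquad
E_j=\sum_{i=0}^j2^iK\big(18J^2H\rho_i^{1+\nu}+8e^{-J^2/2}\rho_i\big),\qquad E_{-1}=0 .
\]
A quantity is called negligible if it is $\mathcal{O}(K^{-a})$ for every $a>0$. An example is $e^{-J^2/2}$.

The numbers $2^iK\rho_i^{1+\nu}$ form a geometric sequence, so each is bounded by the larger of the values at $i=0$ and $i=J$. Hence
\begin{equation}\label{eq:E}
E_{J-1}=\mathcal{O}\Big(J^7\big(K^{1-(1+\nu)b}+K^{2-2(1+\nu)(b-1)}\big)\Big).
\end{equation}

\begin{lemma}\label{lem:key}
Let $f$ be convex and $0\le l\le J$. If $l>0$, assume (\ref{eq:H}) and $E_j\le\rho_j$ for all $j<l$. Then, up to a negligible term,
\[
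\|\nabla f(y^l)\|\le RK^{-2b}+K^{-2}\Big(E_{l-1}+\sqrt2\sum_{j=l}^{J-1}\rho_j\Big).
\]
\end{lemma}
\begin{proof}
By the error we mean the distance from the current point to the iterate $p_t$ that it stands for. It is zero at $t=K$.

We claim that the error is at most $E_j$ throughout level $j<l$. On this level $n=J2^j$ and $t\ge2^jK$, so $n^2r_t\le\rho_j$. Also,
\[
n^2H(3\rho_j)^\nu\le3J^22^jKH\rho_j^\nu\le E_j/(6\rho_j)\le1/6 .
\]
As long as the error is at most $E_j\le\rho_j$, Proposition \ref{prop:wave} therefore applies with $p=p_t$, $\rho=\rho_j$ and $\mu=0$. Since $G$ is nonexpansive, each unit of time adds at most $18H\rho_j^{1+\nu}+8e^{-J^2/2}\rho_j$ to the error. The level covers $2^jK$ units, and the claim follows by induction.

Suppose for the moment that the remaining proximal steps are exact. By Proposition \ref{prop:prox} and telescoping, level $j\ge l$ adds at most $2\cdot16^jr_{2^jK}^2\le2\rho_j^2$ to the squared error. Thus
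\[
\|x^l-p_{K^2}\|\le E_{l-1}+\sqrt2\sum_{j=l}^{J-1}\rho_j .
\]
The properties of (\ref{eq:yosida}) give $\|\nabla f(y^l)\|\le r_{K^2}+\|x^l-p_{K^2}\|/K^2$, which is the stated bound.

It remains to account for inexactness. By (\ref{eq:nesterov}), each proximal step from $x$ has error at most $\delta\|\nabla f(x)\|$, where $\delta=2\cdot8^Je^{-J^2/3}$ is negligible. Along the exact proximal sequence, gradient norms are at most $R+E_{l-1}$. The distance $\Delta_i$ between the exact and computed sequences thus obeys
\[
\Delta_0=0,\qquad\Delta_{i+1}\le(1+\delta)\Delta_i+\delta(R+E_{l-1}).
\]
There are at most $2K$ such steps, so the final distance is negligible.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $f$ be convex and let (\ref{eq:rate}) hold. Algorithm WPT finds an $\epsilon$-approximate solution in $\tilde{\mathcal{O}}(\epsilon^{-1/\beta})$ gradient evaluations, where
\begin{itemize}
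\item[(a)] $\beta=2b$ if $b\le2$;
\item[(b)] $\beta=\min\{2b,(1+\nu)b+1\}$ if (\ref{eq:H}) holds and $b\ge1+1/\nu$.
\end{itemize}
In particular, if the Hessian is Lipschitz continuous, then $\beta=2b$ for every $b>0$.
\end{theorem}
\begin{proof}
(a) Take $l=0$. Since $b\le2$, we have $\rho_j\le\rho_J=J^2RK^{2-2b}$. Lemma \ref{lem:key} gives $\|\nabla f(y^0)\|=\mathcal{O}(J^3K^{-2b})$.

(b) Let $l$ be the first $j<J$ with $E_j>\rho_j$, and let $l=J$ if there is none. Since $b\ge2$, the $\rho_j$ are nonincreasing. Hence $\rho_j\le\rho_l<E_{J-1}$ for $l\le j<J$. The condition $b\ge1+1/\nu$ is equivalent to $(1+\nu)(b-1)\ge b$. Lemma \ref{lem:key} and (\ref{eq:E}) now give
\[
\|\nabla f(y^l)\|=\mathcal{O}\Big(J^8\big(K^{-2b}+K^{-(1+\nu)b-1}\big)\Big).
\]

In both cases Remark \ref{rem:cost} yields the bound on the cost. For $\nu=1$ the two ranges cover all $b>0$.
\end{proof}

For fast rates, convexity is needed only at the limit point.

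\begin{theorem}\label{thm:nonconvex}
Let $f$ be possibly nonconvex. Assume (\ref{eq:H}) with $\nu=1$ and (\ref{eq:rate}) with $b>2$, so that $p_t$ has a limit $p_\infty$. If $\nabla^2f(p_\infty)\succeq0$, then Algorithm WPT finds an $\epsilon$-approximate solution in $\tilde{\mathcal{O}}(\epsilon^{-1/(2b)})$ gradient evaluations.
\end{theorem}
\begin{proof}
We have $\|p_t-p_\infty\|\le Rt^{1-b}$ and $\rho_j\le J^2R(2^jK)^{1-b}$ for $j\le J$. Set $\mu_j=2HRJ^2(2^jK)^{1-b}$. For $t\ge2^jK$, it follows that $\nabla^2f\succeq-\mu_jI$ on the ball of radius $\rho_j$ about $p_t$. Hence $G$ is $(1+\mu_j)$-Lipschitz on this ball.

Since $b>2$, for all large $J$ we have
\[
\sum_{j<J}2^jK\mu_j\le\ln2,\qquad
\max_{j\le J}J^24^j(\mu_j+3H\rho_j)\le\tfrac13,\qquad
2E_{J-1}\le\rho_J .
\]
Indeed, the first two left sides are $\mathcal{O}(J^4K^{2-b})$, and (\ref{eq:E}) gives $E_{J-1}/\rho_J=\mathcal{O}(J^5(K^{-1}+K^{4-2b}))$.

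Take $l=J$ and repeat the induction in the proof of Lemma \ref{lem:key}, now using Proposition \ref{prop:wave} with $\mu=\mu_j$. The product of all the Lipschitz factors is at most $2$. The error therefore stays below $2E_{J-1}\le\rho_J\le\rho_j$, which keeps the induction valid. The last claim of Proposition \ref{prop:wave}, with $p=p_{K^2}$ and $n=JK$, gives $\|\nabla f(\bar y)\|\le6RK^{-2b}$. Remark \ref{rem:cost} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal F_{\nu,b}$ consist of the convex functions, in any finite dimension, that have a minimizer and a $1$-Lipschitz gradient, and that satisfy (\ref{eq:H}) and (\ref{eq:rate}) with $H=R=1$ and $p_0=0$. A deterministic algorithm chooses each query from the values and gradients at its earlier queries. It may know $\nu$, $b$, the dimension and its budget $N$. Its output counts as a query.

Let $\mathcal E_N$ be the infimum over such algorithms of the supremum over $\mathcal F_{\nu,b}$ of the smallest gradient norm among $N$ queries. Define
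\[
\beta^*(\nu,b)=\sup\{\beta:\ \mathcal E_N=\mathcal{O}(N^{-\beta})\}.
\]
Below, $c$ and $C$ denote positive constants depending at most on $\nu$ and $b$.

\begin{theorem}\label{thm:lower}
Let $0<\nu\le1$ and $b>0$. For all large $N$,
\begin{itemize}
\item[(a)] $\mathcal E_N\ge cN^{-2b}$;
\item[(b)] $\mathcal E_N\ge cN^{-(1+\nu)b-1}$ if $b\ge1/\nu$;
\item[(c)] $\mathcal E_N\ge cN^{-2b+g(b-2)/2}$ if $2<b<1+1/\nu$, where $g=1-\nu(b-1)>0$.
\end{itemize}
\end{theorem}

Algorithm WPT uses $\epsilon$ only to stop. Theorems \ref{thm:convex} and \ref{thm:lower} therefore combine into the following characterization, in which $1/0=\infty$.

\begin{theorem}\label{thm:diagram}
Let $0<\nu\le1$ and $b>0$. Then $\beta^*(\nu,b)\le2b$, with equality if and only if $b\le2$ or $1+1/\nu\le b\le1/(1-\nu)$. For $b\ge1+1/\nu$,
\[
\beta^*(\nu,b)=\min\{2b,(1+\nu)b+1\}.
\]
\end{theorem}

\subsection{Two reductions and a bound for linear systems}

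We use two standard reductions. First, replacing $f$ by $\ell^2f(\cdot/\ell)$ multiplies gradient norms by $\ell$ and the H\"older constant by $\ell^{-\nu}$. It preserves bounds on the Hessian, and algorithms rescale accordingly.

Second, fix a deterministic algorithm and a function $F$ on $\Re^d$. There is a linear isometry $U:\Re^d\to\Re^{d+N}$ such that the queries $\xi_k$ on $F\circ U^\top$ give points $x_k=U^\top\xi_k$ with
\begin{equation}\label{eq:span}
x_k\in\spn\{\nabla F(x_1),\dots,\nabla F(x_{k-1})\},\qquad k\le N.
\end{equation}
To see this, define $U$ progressively on the span of the gradients. Map each new orthonormal direction, including those left at the end, to a unit vector orthogonal to all earlier images and queries. The $N$ extra dimensions leave room for this. Composition with $U^\top$ preserves membership in $\mathcal F_{\nu,b}$, so we suppress $U$.

\begin{proposition}\label{prop:systems}
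Let $N,m\ge1$ and $0<\kappa\le1/4000$. There are a Euclidean space $\mathcal Z$, an operator $0\preceq A\preceq I/2$ on it, and orthonormal vectors $a_1,\dots,a_m$ with the following property. Suppose that
\[
Z_k\in\spn\{a_1,\dots,a_m,AZ_1,\dots,AZ_{k-1}\},\qquad k\le N .
\]
Then at most $32\sqrt\kappa\,N$ of the vectors $Z_i^*=\kappa(\kappa I+A)^{-1}a_i$ lie within distance $1/100$ of $\{Z_1,\dots,Z_N\}$.
\end{proposition}
\begin{proof}
Let $\alpha=\sqrt{1000\kappa}\le1/2$ and $\lambda(\zeta)=(2\cosh\alpha-\zeta-\zeta^{-1})/10$. Then $\lambda(e^{-\alpha})=0$, and $\lambda$ maps the unit circle into $[100\kappa,1/2]$. Let $\pi$ be the image under $\lambda$ of the Poisson measure of the unit disk at $e^{-\alpha}$. If $D$ is a polynomial of degree at most $N$ and $\gamma>0$, then $|\zeta^ND(\lambda(\zeta))|^\gamma$ is subharmonic. Hence
\begin{equation}\label{eq:subharmonic}
\big(e^{-\alpha N}|D(0)|\big)^\gamma\le\int|D|^\gamma\,d\pi .
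\end{equation}

Let $\pi'$ be the Gauss quadrature of $\pi$ with $N+1$ nodes. It is supported in $[100\kappa,1/2]$ and is exact up to degree $2N+1$. Take $\mathcal Z=L^2(\frac12\delta_0+\frac12\pi';\Re^m)$. Let $A$ be multiplication by $\lambda$, and let $a_i$ be the constant function equal to the coordinate vector $e_i$.

Let $\mathcal V_0$ be the space of constant vector polynomials. Inductively, $Z_k$ is represented by some $v_k\in\mathcal V_{k-1}$, and we set $\mathcal V_k=\mathcal V_{k-1}+\spn\{\lambda v_k\}$. We claim that every minor of a matrix with columns in $\mathcal V_k$ has degree at most $k$. To see this, expand the minor multilinearly. Terms containing the column $\lambda v_k$ twice vanish. Each other term is a constant multiple of a minor for $\mathcal V_{k-1}$, or of $\lambda$ times such a minor. The claim follows by induction.

Suppose that $q\ge1$ of the $Z_i^*$ are approximated. Let $X(\lambda)$ be the $m\times q$ matrix of approximating polynomials, and let $X_0$ be the matrix of the corresponding $e_i$. We have $Z_i^*(0)=e_i$, and $\|Z_i^*(\lambda)\|\le1/100$ on the support of $\pi'$. Consequently,
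\[
\|X(0)-X_0\|_F^2\le\frac{2q}{10^4},\qquad
\int\|X\|_F^2\,d\pi\le q\Big(\frac{\sqrt2+1}{100}\Big)^2\le\frac q{1600}.
\]
By the first bound, $X(0)$ has $q'\ge q/2$ singular values that are at least $1/2$. Let $O_1,O_2$ contain the associated left and right singular vectors, and set $D=\det(O_1^\top XO_2)$.

The claim gives $\deg D\le N$. Also $|D(0)|\ge2^{-q'}$, and $|D|^{2/q'}\le\|X\|_F^2/q'$ by the inequality of arithmetic and geometric means. Taking $\gamma=2/q'$ in (\ref{eq:subharmonic}) yields $\frac14e^{-2\alpha N/q'}\le1/800$. Therefore $q\le2q'\le\alpha N\le32\sqrt\kappa\,N$.
\end{proof}

\subsection{The hard functions}

The construction has a scalar variable $s$, which acts as a clock, and a variable $y\in\Re^{2N}$, which carries a hard quadratic. As $s$ passes $1,\dots,m$, gradient descent meets small bumps that push $y$ to its solution. We keep only the bumps that the algorithm never visits. In one version, a third variable $z$ makes each visit as costly as solving a linear system.

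The parameters of the two versions are
\begin{itemize}
\item[(I)] $m=2N$, $\tau=32$ and $0<\theta\le1$;
\item[(II)] $m=\lceil N^{g/2}\rceil$ with $0<g<1$ fixed, $\tau=2^{20}\lceil N/m\rceil^2$ and $\theta=1$.
\end{itemize}
Let $T=m\tau$. For large $N$, we have $m\ge5$ and $T\le N^2$.

Fix three $C^\infty$ functions on $\Re$:
\begin{itemize}
\item $\chi$ has values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and has support in $(-\frac12,\frac12)$;
\item $\omega$ is convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$;
\item $\sigma$ has compact support, $\sigma(u)=u$ on $[-2,2]$, and $|\sigma''|\le\frac12$.
\end{itemize}
Define the tridiagonal matrix $B$ by
\[
\langle By,y\rangle=\tfrac18\Big(y_1^2+\sum_{j<2N}(y_{j+1}-y_j)^2\Big).
\]
Then $I/(32N^2)\preceq B\preceq I/2$. Let $y^*$ be the positive multiple of $(1,\dots,1)$ with norm $c_0\theta/12000$, so that $By^*$ is a multiple of $e_1$. The small absolute constants $c_0$ and $c_1$ are chosen below.

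In version (II), take $A,a_i,Z_i^*$ from Proposition \ref{prop:systems} with $\kappa=200/\tau$. Put $\eta^2=c_1/m$ and write $Z=z/\eta$. For $\mathcal I\subseteq\{1,\dots,m\}$ and $\|w\|\le c_0$, define
\begin{align*}
F(s,y,z)={}&\frac{(s-3m)^2}{2T}+\frac12\langle B(y-y^*),y-y^*\rangle+\frac\theta T\,\omega\Big(\sqrt{1+\|y\|^2}+m+1-s\Big)\\
&+\eta^2\Big[\frac12\langle(A+\kappa I)Z,Z\rangle-\kappa\sum_{i=1}^m\chi(s-i)\,\sigma(\langle a_i,Z\rangle)\Big],\\
f_w(s,y,z)={}&F(s,y,z)-\frac\theta T\sum_{i\in\mathcal I}\chi(4(s-i))\,\chi(50\|Z-Z_i^*\|)\,\chi(\|y\|/4)\,\langle w,y\rangle .
\end{align*}
In version (I), omit $z$, the second line of $F$, and the factor $\chi(50\|Z-Z_i^*\|)$.

\begin{lemma}\label{lem:hard}
Let $b\ge1$ and let $N$ be large. In either version, for every deterministic algorithm there are $\mathcal I$ and $w$ such that
\begin{itemize}
\item[(i)] $0\preceq\nabla^2f_w\preceq I$, and $f_w$ has a minimizer;
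\item[(ii)] (\ref{eq:H}) holds with $H=C\theta/T$ in version (I) and $H=Cm^{3/2}/T$ in version (II);
\item[(iii)] the gradient norm at each of the $N$ queries is at least $c\theta/N^2$;
\item[(iv)] gradient descent from $0$ satisfies $r_t\le CmT^{b-1}(t+1)^{-b}$ for all $t\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Statements involving $z$ apply to version (II) only.

\emph{Convexity and smoothness.} Consider a direction $(s',y',z')$, and let $Z'=z'/\eta$. The functions $\chi(s-i)$ have disjoint supports and $|\sigma''|\le\frac12$. By Young's inequality, the second derivative of the second line of $F$ in this direction is at least $\kappa\eta^2(\frac14\|Z'\|^2-C|s'|^2)$. Since $\kappa\eta^2=200c_1/T$, for small $c_1$ the second derivative of $F$ is at least
\begin{equation}\label{eq:curvature}
\frac{|s'|^2}{2T}+\langle By',y'\rangle+\frac{50c_1}T\|Z'\|^2+\frac\theta{12T}\|y'\|^2\,\mathbf 1_{\{s\le m+1,\ \|y\|\le2\}} .
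\end{equation}
The last term comes from the convex term with $\omega$. On the indicated set, $\omega'=1$ and $\nabla^2\sqrt{1+\|y\|^2}\succeq5^{-3/2}I$.

The bumps are supported in that set. Their second derivative is at most $Cc_0\theta T^{-1}(|s'|^2+\|y'\|^2+\|Z'\|^2)$ in absolute value. We fix $c_0\le1/4$ so that this is at most half of (\ref{eq:curvature}). Then $f_w$ is $1/(64N^2)$-strongly convex. All nonquadratic terms vanish near $x^*=(3m,y^*,0)$, so $x^*$ is its minimizer.

In the variables $(s,y,Z)$, the nonquadratic terms have second and third derivatives bounded by $C\theta/T$. In version (II), returning to $z$ multiplies these bounds by at most $Cm$ and $Cm^{3/2}$, respectively. A bounded Lipschitz function is H\"older continuous, which gives (ii). We also obtain $\nabla^2f_w\preceq(\frac12+o(1))I$ as $N\to\infty$, which completes (i).

\emph{The queries.} Run the algorithm on $F$, with (\ref{eq:span}) in force. The $y$-gradient of $F$ is $B(y-y^*)$ plus a multiple of $y$. By induction, the last $N$ coordinates of $y$ vanish at every query. Thus $\|y-y^*\|\ge\|y^*\|/\sqrt2$ there.

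In version (I), let $\mathcal I$ be the set of $i$ such that no query has $|s-i|<1/2$. Then $|\mathcal I|\ge m-N=m/2$. In version (II), let $\mathcal I$ be the set of $i$ such that no query has $\|Z-Z_i^*\|\le1/100$. The $Z$-components of the queries satisfy the hypothesis of Proposition \ref{prop:systems}, so $|\mathcal I|\ge m-32\sqrt\kappa\,N\ge m/2$.

In both versions $f_w=F$ near every query, whatever $w$ is. The algorithm therefore makes the same queries on $f_w$, and strong convexity gives (iii).

\emph{The trajectory.} Write $p_t=(s_t,y_t,\eta Z_t)$ for gradient descent on $f_w$. We show by induction that $\|y_t\|<1$, $\|Z_t\|\le1$, and
\begin{align}
Z_{t+1}&=((1-\kappa)I-A)Z_t+\kappa\sum_{i=1}^m\chi(s_t-i)a_i,\label{eq:Z}\\
y_{t+1}-y^*&=((1-\gamma_t)I-B)(y_t-y^*)-\gamma_ty^*+\delta_tw.\label{eq:y}
\end{align}
Here $\gamma_ty_t$ is the $y$-gradient of the term with $\omega$, and $\delta_t=\frac\theta T\sum_{i\in\mathcal I}\chi(4(s_t-i))$. Both $\gamma_t$ and $\delta_t$ lie in $[0,\theta/T]$.

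For small $c_0$ and $c_1$, the nonquadratic terms have $s$-derivative at most $2/T$ in absolute value. Hence
\[
1/\tau\le s_{t+1}-s_t\le4/\tau\qquad\text{while }s_t\le m+3 .
\]
The clock reaches $m+3$ by time $2T$. From then on it stays above $m+3$ and all nonquadratic terms vanish, as long as $\|y_t\|<1$.

If $|s_t-i|<1/8$, the preceding $\tau/32$ iterates all have $\chi(s-i)=1$. By (\ref{eq:Z}),
\[
\|Z_t-Z_i^*\|\le2(1-\kappa)^{\tau/32}\le2e^{-6.25}<1/200 .
\]
So the cutoffs in $Z$ and $y$ are locally equal to $1$ whenever a bump acts. This proves (\ref{eq:Z}) and (\ref{eq:y}) at time $t$. They give $\|Z_{t+1}\|\le1$ and $\|y_{t+1}\|\le4\|y^*\|+2c_0<1$, which closes the induction.

\emph{The choice of $w$.} Each interval $|s-i|\le1/16$ contains at least $\tau/32$ iterates. Hence $\sum_t\delta_t\ge\theta/64$. Unrolling (\ref{eq:y}) gives
\[
y_{2T}-y^*=-P_wy^*+D_ww,\qquad D_w=\sum_{t<2T}\delta_t\prod_{t<k<2T}((1-\gamma_k)I-B),
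\]
where $\|P_w\|\le3$. Both $P_w$ and $D_w$ are polynomials in $B$ that depend continuously on $w$.

Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue at most $1/T$. On its range,
\[
D_w\succeq\frac\theta{64}(1-2/T)^{2T}I\succeq\frac\theta{4000}I .
\]
Therefore $w\mapsto D_w^{-1}\Pi P_wy^*$ maps the ball of radius $c_0$ in this range continuously into itself. Take $w$ to be a fixed point, which exists by Brouwer's theorem. Then $\Pi(y_{2T}-y^*)=0$.

After time $2T$ the iteration is linear, and $p_t-x^*$ involves only eigenvalues in $[1/T,1]$. Since $\|x^*\|\le4m$, (\ref{eq:gd}) gives $r_t\le8m/(t+1)$ for all $t$. It follows that $r_t\le(4m/T)e^{2-t/T}$ for $t\ge2T$. These two bounds imply (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Apply Proposition \ref{prop:systems} with $m=1$ and $\kappa=1/(4000N^2)$, and let
\[
F(Z)=\tfrac12\langle(A+\kappa I)Z,Z\rangle-\kappa\langle a_1,Z\rangle .
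\]
Since $32\sqrt\kappa\,N<1$, no query obeying (\ref{eq:span}) comes within $1/100$ of the minimizer $Z_1^*$. All queried gradients thus have norm at least $\kappa/100$. Gradient descent has $r_t\le\kappa e^{-\kappa t}\le C\kappa^{1-b}(t+1)^{-b}$. Rescaling by $\ell=\kappa^{b-1}/C$ proves (a).

For the other parts, rescale the function of Lemma \ref{lem:hard} by $\ell=T^{1-b}/(Cm)$. Then (\ref{eq:rate}) holds with $R=1$, and all queried gradients have norm at least $c\theta\ell/N^2$.

(b) In version (I), $T=64N$ and $\ell$ is of order $N^{-b}$. Take $\theta=cT\ell^\nu$ with $c$ small. Then $\theta\le1$ because $b\nu\ge1$, and the H\"older constant $C\theta T^{-1}\ell^{-\nu}$ is at most $1$. The resulting lower bound is $cN^{-(1+\nu)b-1}$.

(c) In version (II), $T$ is of order $N^2/m$. The H\"older constant is at most
\[
Cm^{3/2}T^{-1}\ell^{-\nu}\le Cm^{3/2+\nu}T^{-g}\le Cm^{7/2}N^{-2g}\le CN^{-g/4},
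\]
which is below $1$ for large $N$. The resulting lower bound is $cT^{1-b}/(mN^2)\ge cN^{-2b}m^{b-2}$.
\end{proof}

\subsection{Further Discussions}

The bumps above were placed after the algorithm was run. The next theorem shows that the threshold $\nu=1$ does not depend on this freedom.

\begin{theorem}\label{thm:random}
Let $0<\nu<1$, $b\ge1/\nu$, and let $N$ be large. For every randomized algorithm there is $f\in\mathcal F_{\nu,b}$ on which, with probability at least $1/2$, all $N$ queries have gradient norm at least $cN^{-(1+\nu)b-3/2}$. In particular, the exponent $2b$ cannot be guaranteed if, in addition, $b>3/(2(1-\nu))$.
\end{theorem}
\begin{proof}
We modify version (I). Let $y$ be a $2N\times d$ matrix, with the Frobenius norm and with $B$ acting on its columns. The first $m$ columns of $y^*$ equal the positive multiple of $(1,\dots,1)$ with norm $c_0\theta/(6000m)$, and the other columns are zero. Keep all $m$ bumps. In bump $i$, replace $\langle w,y\rangle$ by $\langle w_i,ye_i\rangle$, where $\|w_i\|\le c_0$.

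The convexity, smoothness and trajectory estimates of Lemma \ref{lem:hard} are unchanged. Column $i\le m$ obeys (\ref{eq:y}) with $w_i$ in place of $w$, and with coefficients $\delta_t$ of sum at least $\theta/(32m)$. The other columns stay zero. Brouwer's theorem on the product of the $m$ balls then gives (iv). Call the resulting function $f$. It does not depend on the algorithm.

Run the algorithm on $f\circ U^\top$, where $U$ is a uniformly random orthogonal matrix, and let $x_k$ be the queries multiplied by $U^\top$. There is a coupling with independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_N$ such that
\[
x_k\in\spn\{\Gamma_1,\dots,\Gamma_k,\nabla f(x_1),\dots,\nabla f(x_{k-1})\};
\]
a similar reduction is used in \cite{Chewi}. Indeed, reveal $U$ only on the span of the earlier points $x_i$ and their gradients. Conditionally, $U$ remains uniform on the orthogonal complement. Any new component of a query therefore has a uniformly distributed direction in that complement, and we generate this direction by projecting $\Gamma_k$.

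The rows of the $y$-parts of the $\Gamma_k$ span a uniformly random subspace $\mathcal R\subset\Re^d$ of dimension $2N^2$. Take $d$ so large that, with probability at least $1/2$, every unit vector of $\spn\{e_1,\dots,e_m\}$ has distance at least $1/2$ from $\mathcal R$. We work on this event.

Let $\mathcal I$ be the set of $i\le m$ such that no query has $|s-i|<1/2$, so $|\mathcal I|\ge N$. The vector $\sum_{i\in\mathcal I}e_i$ has distance at least $\sqrt N/2$ from $\mathcal R+\spn\{e_i:i\le m,\ i\notin\mathcal I\}$. Hence some unit vector $\xi$ orthogonal to this subspace has $\sum_{i\le m}\xi_i\ge\sqrt N/2$.

Multiplication on the right by $\xi$ annihilates the $y$-parts of the $\Gamma_k$. It also annihilates the matrices $w_ie_i^\top$ of all visited bumps. At each query, $(\nabla_yf)\xi$ is therefore $B(y\xi-y^*\xi)$ plus a multiple of $y\xi$. By induction, the last $N$ coordinates of $y\xi$ vanish at every query. Thus
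\[
\|y-y^*\|_F\ge\|y^*\xi\|/\sqrt2\ge c\theta/\sqrt N,
\]
and strong convexity gives gradient norms at least $c\theta N^{-5/2}$. Rescale as in the proof of Theorem \ref{thm:lower}(b), and fix $U$ by averaging.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On unconstrained convex problems with Lipschitz continuous gradient and Hessian, Algorithm WPT turns any rate $t^{-b}$ of gradient descent into the rate $N^{-2b}$, up to logarithmic factors. For $b>2$ it does so on nonconvex problems as well, provided the Hessian is positive semidefinite at the limit of gradient descent. With a H\"older continuous Hessian, we have determined exactly which exponents a deterministic algorithm can double on convex problems, uniformly in the dimension.

For $2<b<1+1/\nu$ we have shown that $\beta^*(\nu,b)<2b$, but we have not found its value. We have not determined the optimal randomized exponents, and we do not treat a nonsmooth term such as the one allowed in \cite{Sim}.

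\end{document}
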